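# LINEAR COMPLEMENTARITY PROBLEMS OVER SYMMETRIC CONES: $\mathbf Q_b$-TRANSFORMATIONS AND THE AGANAGIĆ–COTTLE THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** López, López and Ramírez proved that the classes $\mathbf Q$ and $\mathbf Q_b$ of the symmetric cone linear complementarity problem coincide within a class $\mathbf F$. We prove this within a class $\mathbf H$, which strictly contains $\mathbf F$ in every Euclidean Jordan algebra of rank at least two. As a consequence, the properties $\mathbf Q$, $\mathbf Q_b$ and $\mathbf R_0$ are equivalent for $L$ whenever all solution sets of $L+\varepsilon I$ are convex for arbitrarily small $\varepsilon>0$. Over the nonnegative orthant this is the Aganagić–Cottle theorem on $\mathbf P_0$-matrices. In contrast, for the usual Jordan-algebraic $\mathbf P_0$-property, we show that their theorem holds if and only if the cone is polyhedral.

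**Key words:** Euclidean Jordan algebra, linear complementarity problem, symmetric cone, $\mathbf Q_b$-transformation, $\mathbf Q$-transformation, $\mathbf P_0$-transformation.

## 1. Introduction

Let $(\mathbb V,\circ,\langle\cdot,\cdot\rangle)$ be a Euclidean Jordan algebra with unit $e$ and cone of squares $\mathcal K$. Given a linear map $L:\mathbb V\to\mathbb V$ and $q\in\mathbb V$, the *symmetric cone linear complementarity problem* asks for $x$ such that
$$x\in\mathcal K,\qquad Lx+q\in\mathcal K,\qquad \langle x,Lx+q\rangle=0 .$$
We denote its solution set by $\mathrm{SOL}(L,q)$. One writes $L\in\mathbf Q$ if this set is nonempty for every $q$, and $L\in\mathbf Q_b$ if it is also always bounded. One writes $L\in\mathbf R_0$ if $\mathrm{SOL}(L,0)=\{0\}$.

The classes $\mathbf Q$ and $\mathbf Q_b$ differ even for copositive matrices [1], so one looks for large classes within which they agree. Over $\mathbb R^n_+$, Aganagić and Cottle [2] proved that $\mathbf Q$, $\mathbf Q_b$ and $\mathbf R_0$ agree for $\mathbf P_0$-matrices. Further classes were found by Pang [3] and by Flores-Bazán and López [4]. López, López and Ramírez [5, Theorem 3.6] carried the result of [4] to symmetric cones through their class $\mathbf F$.

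The argument of [5] produces an infeasible problem whenever $L\in\mathbf F\setminus\mathbf R_0$. It therefore misses every $L\notin\mathbf R_0$ whose problems are all feasible, including some $\mathbf P_0$-matrices. The Jordan-algebraic $\mathbf P_0$-property is known to give $\mathbf P_0\cap\mathbf R_0\subseteq\mathbf Q$ (see [6, 7, 8]). To our knowledge, the other half of the Aganagić–Cottle theorem has not been settled for nonpolyhedral symmetric cones. The $\mathbf Q$-property of rank-one transformations was characterized recently by Pratihar, Gowda and Sivakumar [9].

This paper contains three results. They involve the class $\mathbf W$ of those $L$ for which $L+P_w$ is invertible for all $w\in\operatorname{int}\mathcal K$, where $P_w$ is the quadratic representation.

1. On every symmetric cone, $\mathbf Q$ and $\mathbf Q_b$ coincide within a class $\mathbf H\supseteq\mathbf F$, and this inclusion is strict in rank at least two. In particular, if $L+\varepsilon I\in\mathbf W$ for arbitrarily small $\varepsilon>0$, then $\mathbf Q$, $\mathbf Q_b$ and $\mathbf R_0$ are equivalent for $L$. Each nonzero element of $\mathrm{SOL}(L,0)$ then gives an explicit unsolvable problem (Theorem 3.6). This covers Cartesian $\mathbf P_0$-transformations, and transformations whose regularizations $L+\varepsilon I$ have convex solution sets.
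2. On a Lorentz cone, the three properties are equivalent for every $L\in\mathbf W$, without regularization (Theorem 3.8). We leave open whether this holds on all symmetric cones.
3. The inclusion $\mathbf P_0\cap\mathbf Q\subseteq\mathbf R_0$ fails on every nonpolyhedral symmetric cone (Theorem 4.2).

Section 2 collects preliminaries. Section 3 proves the first two results and gives examples. Section 4 proves the third.

## 2. Preliminaries

### 2.1. Euclidean Jordan algebras review

The following facts can be found in [10, Chapters III and IV]. Put $L_ax=a\circ x$ and $P_a=2L_a^2-L_{a^2}$. If $a=\sum a_ie_i$ in a Jordan frame, then $L_a$ and $P_a$ act on the Peirce space $\mathbb V_{ij}$ as the scalars
$$\tfrac12(a_i+a_j)\quad\text{and}\quad a_ia_j,\tag{1}$$
respectively. We write $u=u^+-u^-$ for the decomposition into positive and negative parts; $u^+$ is the metric projection of $u$ onto $\mathcal K$.

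Let $c$ be an idempotent and $c'=e-c$. The eigenspaces of $L_c$ for $1,\frac12,0$ give the orthogonal decomposition
$$\mathbb V=\mathbb V(c)\oplus\mathbb V_{1/2}\oplus\mathbb V(c').$$
The map $P_c$ is the orthogonal projection onto the subalgebra $\mathbb V(c)$. Let $\mathcal K^\circ(c)$ be the relative interior of the face $\mathcal K(c)=\mathcal K\cap\mathbb V(c)$. Then $P_c(\mathcal K)=\mathcal K(c)$ and $P_c(\operatorname{int}\mathcal K)\subseteq\mathcal K^\circ(c)$. Each $z\in\mathcal K$ lies in $\mathcal K^\circ(c)$ for exactly one idempotent $c$, its *support*, and then $\mathcal K\cap z^\perp=\mathcal K(c')$.

Let $G$ be the identity component of $\operatorname{Aut}(\mathcal K)$. It is closed under transposition, and it contains all $P_a$ with $a\in\operatorname{int}\mathcal K$ and all maps $\exp(L_h+[L_a,L_b])$. For $g\in G$ and $a\in\mathbb V$,
$$P_{ga}=gP_ag^\top .\tag{2}$$
Thus $G$ preserves invertibility. Being connected, it also preserves the number of positive eigenvalues of an invertible element.

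**Lemma 2.1.** *If $P_cy\in-\mathcal K^\circ(c)$ and $P_{c'}y\in\mathcal K^\circ(c')$, then $y$ is invertible and has exactly $\operatorname{rank}c'$ positive eigenvalues.*

*Proof.* We have $y\circ(c'-c)=P_{c'}y-P_cy\in\operatorname{int}\mathcal K$. If $y$ were not invertible, then $y\circ e_1=0$ for some nonzero idempotent $e_1$. This gives $\langle y\circ(c'-c),e_1\rangle=0$, which is impossible. The elements satisfying the hypothesis therefore form a convex set of invertible elements, and this set contains $c'-c$. □

### 2.2. Linear transformations review

We recall the following classes.

- $L\in\mathbf S$ if $Lx\in\operatorname{int}\mathcal K$ for some $x\in\operatorname{int}\mathcal K$. Equivalently, the problem is feasible for every $q$.
- $L$ is strictly copositive if $\langle Lx,x\rangle>0$ on $\mathcal K\setminus\{0\}$.
- $L\in\mathbf P$ if $x=0$ whenever $x$ and $Lx$ operator commute and $x\circ Lx\in-\mathcal K$.
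- $L\in\mathbf P_0$ if $L+\varepsilon I\in\mathbf P$ for all $\varepsilon>0$.
- $L$ is Cartesian $\mathbf P_0$ (cf. [11]) if, for each $x\ne0$, the components in some simple summand of $\mathbb V$ satisfy $x^{(j)}\neq0$ and $\langle x^{(j)},(Lx)^{(j)}\rangle\ge0$.

One has $\mathbf Q_b=\mathbf Q\cap\mathbf R_0$ [5, Lemma 3.2].

We also use the normal map $\Phi_L(u)=Lu^+-u^-$ and the Brouwer degree [12, 13]. The map $u\mapsto u^+$ is a bijection from $\Phi_L^{-1}(-q)$ onto $\mathrm{SOL}(L,q)$. If $L\in\mathbf R_0$, then $\Phi_L$ is proper and has a degree, denoted $\deg L$. The class $\mathbf R_0$ is open, the degree is locally constant on it, and $\deg L\ne0$ implies $L\in\mathbf Q_b$.

## 3. Characterizations of $\mathbf Q$- and $\mathbf Q_b$-transformations

### 3.1. The class of $\mathbf H$-transformations and its subclasses

**Definition 3.1.** We write $L\in\mathbf W$ if $L+P_w$ is invertible for every $w\in\operatorname{int}\mathcal K$. We write $L\in\mathbf W_+$ if there are a strictly copositive $D$ with $D(\mathcal K)\subseteq\mathcal K$ (for instance $D=I$) and positive numbers $\varepsilon_k\to0$ such that $L+\varepsilon_kD\in\mathbf W$ for all $k$.

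The operators $L+P_w$ are those of Newton's method under the scaling of Nesterov and Todd [14]. Related scaling-invariant versions of the $\mathbf P$-property were studied in [15].

**Definition 3.2.** We write $L\in\mathbf H$ if every $v\in\mathrm{SOL}(L,0)\setminus\{0\}$, with support $c$, satisfies one of the following conditions.

- **(H1)** There is $\chi\in\mathcal K$ with $\langle\chi,v\rangle>0$ and $L^\top\chi\in-\mathcal K$.
- **(H2)** There are $T_k\in\mathbf W$, $t_k\to\infty$ and $d\in\mathbb V$ such that $T_k\to L$, $\ t_k(T_k-L)v\to d$ and $P_cd\in\mathcal K^\circ(c)$.

The class $\mathbf F$ of [5] is obtained by allowing (H1) only.

To use (H2), we follow Aganagić and Cottle [2] in looking for a sign reversal at $tv-z$, where $z$ solves a suitable problem. Here $v$ and $z$ need not operator commute, so we need a notion of sign reversal that survives scalings and perturbations.

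**Definition 3.3.** A pair $(x,y)$ is *opposed* if $y=-P_wx$ for some $w\in\operatorname{int}\mathcal K$ at which the map $u\mapsto P_ux$ has an invertible derivative. This forces $x\neq0$.

For $g\in G$ and $\lambda>0$, identity (2) gives $P_{\sqrt\lambda\, g^{-\top}u}(gx)=\lambda g^{-\top}P_ux$. Hence
$$(x,y)\text{ is opposed}\iff(gx,\lambda g^{-\top}y)\text{ is opposed}.\tag{3}$$

**Lemma 3.4.** *Let $c$ be an idempotent and $c'=e-c$. Let $v,a\in\mathcal K^\circ(c)$, $z\in\mathcal K^\circ(c')$ and $p\in\mathcal K(c')$. Assume that $P_{v^{1/2}}a$ and $P_{z^{1/2}}p$, as elements of $\mathbb V(c)$ and $\mathbb V(c')$, have no common eigenvalue. Then every pair $(x,y)$ sufficiently close to $(v-z,\,p-a)$ is opposed, provided that $y$ is invertible with exactly $\operatorname{rank}c'$ positive eigenvalues.*

*Proof.* Applying (3) with $g=P_{(v+z)^{-1/2}}$, we may assume $v=c$ and $z=c'$. Write $a=\sum_{i\in\alpha}a_ie_i$ and $p=\sum_{j\notin\alpha}p_je_j$ in a Jordan frame with $c=\sum_{i\in\alpha}e_i$. By assumption, $a_i\ne p_j$.

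For $h,h'\in\mathbb V_{1/2}$ put $g=\exp(2L_h+4[L_{h'},L_c])$, so that $g^{-\top}=\exp(-2L_h+4[L_{h'},L_c])$. Consider the equations
$$(gx)_{1/2}=0,\qquad(g^{-\top}y)_{1/2}=0,\tag{4}$$
where the subscript denotes the component in $\mathbb V_{1/2}$. They hold at $h=h'=0$, $(x,y)=(c-c',p-a)$.

If $u=\sum u_le_l$ and $h,h'\in\mathbb V_{ij}$ with $i\in\alpha$, $j\notin\alpha$, then
$$2L_hu=(u_i+u_j)h,\qquad 4[L_{h'},L_c]u=(u_i-u_j)h'.$$
So the derivative of (4) in $(h,h')$ acts on $\mathbb V_{ij}\times\mathbb V_{ij}$ by
$$(h,h')\mapsto\big(2h',\ (a_i-p_j)h-(a_i+p_j)h'\big),$$
and it is invertible. By the implicit function theorem, (4) has a solution $g$ near $I$ for every nearby $(x,y)$. Thus
$$(gx,g^{-\top}y)=(\tilde v-\tilde z,\ \tilde p-\tilde a),$$
with $\tilde v,\tilde a\in\mathbb V(c)$ near $c,a$ and $\tilde z,\tilde p\in\mathbb V(c')$ near $c',p$.

Since $\tilde a\in\mathcal K^\circ(c)$, the assumption on $y$ forces $\tilde p\in\mathcal K^\circ(c')$. Repeating the first normalization, now by a map near $I$, we may assume $\tilde v=c$ and $\tilde z=c'$. By continuity, $\tilde a$ and $\tilde p$ still have no common eigenvalue.

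Put $\bar x=c-c'$ and $w=(\tilde a+\tilde p)^{1/2}\in\operatorname{int}\mathcal K$. Then $P_w\bar x=\tilde a-\tilde p$. The derivative of $u\mapsto P_u\bar x$ at $w$ is
$$2L_{w\circ\bar x}+2[L_w,L_{\bar x}]=2L_{\tilde a^{1/2}-\tilde p^{1/2}},$$
which is invertible by (1). Now apply (3). □

**Lemma 3.5.** *Let $L\in\mathbf W$ and let $f$ be a nonzero idempotent.*

**(a)** *There is no $x\in\mathbb V(f)$ such that $(x,P_fLx)$ is opposed in the algebra $\mathbb V(f)$.*

**(b)** *There is no $x\in\mathcal K^\circ(f)$ with $P_fLx\in-\mathcal K^\circ(f)$.*

*Proof.* (a): Suppose $x$ exists. Then $u\mapsto P_fLx+P_ux$, as a map from $\mathcal K^\circ(f)$ to $\mathbb V(f)$, has a nondegenerate zero. So it has degree $\pm1$ on a small closed ball $B\subset\mathcal K^\circ(f)$.

Write $L$ in blocks with respect to $\mathbb V(f)\oplus\mathbb V(f)^\perp$. For $u\in B$ and $\sigma>0$ put $w=u+\sigma(e-f)\in\operatorname{int}\mathcal K$. By (1), $P_w=P_u\oplus R_\sigma(u)$, where the self-adjoint operator $R_\sigma(u)$ has all eigenvalues tending to $+\infty$ with $\sigma$, uniformly on $B$. For large $\sigma$, the Schur complement
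$$S_\sigma(u)=L_{11}+P_u-L_{12}\big(L_{22}+R_\sigma(u)\big)^{-1}L_{21}$$
is therefore continuous on $B$, and it converges uniformly to $L_{11}+P_u$. By stability of the degree, $S_\sigma(u)x=0$ for some $\sigma$ and some $u\in B$. Then $L+P_w$ is singular, a contradiction.

(b): Such a pair $(x,P_fLx)$ would be opposed, by Lemma 3.4 in $\mathbb V(f)$ with $c=f$. □

We now state the main result. Part (b) extends [5, Theorem 3.6(b)].

**Theorem 3.6.** *Let $\mathbb V$ be any Euclidean Jordan algebra and $L$ a linear transformation on it.*

**(a)** *If $v\in\mathrm{SOL}(L,0)\setminus\{0\}$ satisfies* (H2), *then $\mathrm{SOL}(L,\,e-c-d)=\emptyset$.*

**(b)** *If $L\in\mathbf H$, then $L\in\mathbf Q_b\iff L\in\mathbf Q$.*

**(c)** *We have $\mathbf W_+\subseteq\mathbf H$. If $L\in\mathbf W_+$, then $L\in\mathbf Q_b\iff L\in\mathbf Q\iff L\in\mathbf R_0$.*

*Proof.* (a): Suppose $z$ is a solution, and put $s=Lz+e-c-d$. Let $\eta\in(0,1)$, to be fixed below, and set $\sigma_k=(1-\eta)t_k$ and $x_k=\sigma_kv-z$. By (H2),
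$$T_kx_k=\sigma_kLv+e-c-s-\eta d+o(1).\tag{5}$$

*Step 1: restriction to a face.* Let $f$ be the support of $v+z$. Then $v,z,c\in\mathcal K(f)$. From now on we work in $\mathbb V(f)$, with $c'=f-c$. The element $p=P_fLv$ lies in $\mathcal K(f)$ and is orthogonal to $v$, so $p\in\mathcal K(c')$. Moreover,
$$z_0:=P_{c'}z=P_{c'}(v+z)\in\mathcal K^\circ(c').$$

*Step 2: block diagonalization of $z$.* We use a Frobenius transformation [10, Chapter VI]. For $h\in\mathbb V_{1/2}$ let $N=L_h+2[L_h,L_{c'}]$ and $\tau=\exp N$. If $c'\circ u=\lambda u$, then $Nu=(1+2\lambda-2L_{c'})(h\circ u)$. Hence $N$ vanishes on $\mathbb V(c)$, maps $\mathbb V_{1/2}$ into $\mathbb V(c)$, and sends $u\in\mathbb V(c')$ to $2h\circ u\in\mathbb V_{1/2}$. It follows that $\tau$ fixes $\mathbb V(c)$ pointwise, $\tau^{-\top}$ fixes $\mathbb V(c')$ pointwise, and $P_c\tau^{-\top}=P_c$.

By (1), $L_{z_0}$ is invertible on $\mathbb V_{1/2}$, so we can choose $h$ with $2h\circ z_0=-z_{1/2}$. Then $\tau z=z_1+z_0$ with $z_1\in\mathcal K(c)$. The element $s_1=\tau^{-\top}P_fs\in\mathcal K(f)$ is orthogonal to $\tau z$, and hence to $z_0$. Therefore $s_1\in\mathcal K(c)$. With $d'=\tau^{-\top}P_fd$, relation (5) gives
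$$X_k:=\tau x_k=\sigma_kv-z_1-z_0,$$
$$Y_k:=\tau^{-\top}P_fT_kx_k=\sigma_kp+c'-s_1-\eta d'+o(1).$$

*Step 3: choice of $\eta$.* The elements $z_0,p,s_1,d'$ do not depend on $\eta$, and $P_cd'=P_cd$. Put $a=s_1+\eta P_cd\in\mathcal K^\circ(c)$. For each real $\mu$, the determinant of $P_{v^{1/2}}a-\mu c$ in $\mathbb V(c)$ is a polynomial in $\eta$ with leading coefficient $\det(P_{v^{1/2}}P_cd)>0$. So, for all but finitely many $\eta$, the elements $P_{v^{1/2}}a$ and $P_{z_0^{1/2}}p$ have no common eigenvalue. Fix such an $\eta$, small enough that $c'-\eta P_{c'}d'\in\mathcal K^\circ(c')$.

*Step 4: passage to the limit.* For large $k$ we have $P_cY_k\in-\mathcal K^\circ(c)$ and $P_{c'}Y_k\in\mathcal K^\circ(c')$. By Lemma 2.1, $Y_k$ is invertible with exactly $\operatorname{rank}c'$ positive eigenvalues.

The map $g_k=P_{\sigma_k^{-1/2}c+c'}$ acts on $\mathbb V(c),\mathbb V_{1/2},\mathbb V(c')$ as $\sigma_k^{-1},\sigma_k^{-1/2},1$. Hence
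$$\big(g_kX_k,\ \sigma_k^{-1}g_k^{-\top}Y_k\big)\longrightarrow(v-z_0,\ p-a).$$
By Lemma 3.4 and (3), the pair $(x_k,P_fT_kx_k)$ is opposed in $\mathbb V(f)$ for large $k$. Since $T_k\in\mathbf W$, this contradicts Lemma 3.5(a).

(b): Let $L\in\mathbf H\cap\mathbf Q$ and suppose $v\in\mathrm{SOL}(L,0)\setminus\{0\}$. Part (a) excludes (H2). Under (H1) we have, as in [5], $\langle\chi,Lx-v\rangle<0$ for all $x\in\mathcal K$, so $\mathrm{SOL}(L,-v)=\emptyset$. Hence no such $v$ exists, and $L\in\mathbf Q\cap\mathbf R_0=\mathbf Q_b$. The converse is trivial.

(c): Let $T_k=L+\varepsilon_kD\in\mathbf W$, and let $v\in\mathrm{SOL}(L,0)\setminus\{0\}$ have support $c$. For each $u\in\mathcal K(c)\setminus\{0\}$ there is $\lambda>0$ with $v-\lambda u\in\mathcal K$. Thus $\langle Dv,u\rangle\ge\lambda\langle Du,u\rangle>0$, and so $P_cDv\in\mathcal K^\circ(c)$. Condition (H2) holds with $t_k=1/\varepsilon_k$ and $d=Dv$. Hence $L\in\mathbf H$.

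By (b), it remains to show that $L\in\mathbf R_0$ implies $L\in\mathbf Q$. For large $k$ we have $T_k\in\mathbf R_0$ and $\deg T_k=\deg L$. A nonzero $x\in\mathrm{SOL}(T_k,e)$ with support $f$ would satisfy $P_fT_kx=-f$, contrary to Lemma 3.5(b). So $\Phi_{T_k}^{-1}(-e)=\{-e\}$. Since $\Phi_{T_k}$ is the identity near $-e$, we obtain $\deg L=1$. □

The next proposition identifies familiar subclasses.

**Proposition 3.7.**

**(a)** *If $\mathrm{SOL}(L,q)$ is convex (possibly empty) for every $q$, then $L\in\mathbf W$. Hence $L\in\mathbf W_+$ if, for arbitrarily small $\varepsilon>0$, all solution sets of $L+\varepsilon I$ are convex.*

**(b)** *Every Cartesian $\mathbf P_0$-transformation belongs to $\mathbf W_+$.*

**(c)** *For $\mathcal K=\mathbb R^n_+$, both $\mathbf W$ and $\mathbf W_+$ equal the class of $\mathbf P_0$-matrices.*

*Proof.* (a): Suppose $Lx=-P_wx$ with $x\ne0$ and $w\in\operatorname{int}\mathcal K$. Put $g=P_{w^{1/2}}$, $u=gx$, $x_\pm=g^{-1}u^\pm$ and $y_\pm=gu^\mp$. Then $y_+-y_-=-P_wx=L(x_+-x_-)$. So both $x_+$ and $x_-$ solve the problem with $q=y_+-Lx_+$. Their midpoint does not, because $\langle x_++x_-,\,y_++y_-\rangle=\|u\|^2>0$.

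(b): The map $\varepsilon I+P_w$ preserves each simple summand and is positive definite there. Hence $L+\varepsilon I+P_w$ is injective.

(c): Here $P_w$ ranges over the positive diagonal matrices $\Delta$. The polynomial $\det(L+\Delta)$ is affine in each diagonal entry of $\Delta$, and its coefficients are $1$ and the principal minors of $L$. It has no positive zero exactly when these minors are nonnegative, so $\mathbf W=\mathbf P_0$. This class is closed, which gives $\mathbf W_+\subseteq\mathbf P_0$. The reverse inclusion is (b). □

Thus Theorem 3.6(c) reduces to the Aganagić–Cottle theorem over the orthant. Over a Lorentz cone, the regularization can be dropped.

**Theorem 3.8.** *Let $\mathcal K$ be the Lorentz cone in $\mathbb R^n$, $n\ge3$, and let $L\in\mathbf W$; for instance, let all solution sets of $L$ be convex. Then $L\in\mathbf Q_b\iff L\in\mathbf Q\iff L\in\mathbf R_0$.*

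*Proof.* The degree computation in Theorem 3.6(c) gives $\mathbf W\cap\mathbf R_0\subseteq\mathbf Q_b$. Suppose that $L\in\mathbf Q$ and $v\in\mathrm{SOL}(L,0)\setminus\{0\}$. Take $\bar z\in\mathrm{SOL}(L,-e)$, so that $L\bar z\in\operatorname{int}\mathcal K$.

If $v\in\operatorname{int}\mathcal K$, then $Lv=0$, and $tv-\bar z$ contradicts Lemma 3.5(b) for large $t$. So we may assume that $v=c$ is a primitive idempotent. Then $Lc=\beta c'$, where $c'=e-c$ and $\beta\ge0$.

By Lemma 3.5(b), $\langle x,Lx\rangle\geq0$ on the boundary of $\mathcal K$, with equality at $c$. This boundary is smooth at $c$ with normal $c'$, so $(L+L^\top)c\in\mathbb Rc'$. Thus $L^\top c=\gamma c'$, and $\gamma>0$ because $\langle c,L\bar z\rangle>0$.

*Case $\beta\ne\gamma$.* Fix $h\in\mathbb V_{1/2}$, and put $x_t=tc-c'-h$ and $g_t=P_{t^{-1/2}c+c'}$. Then $P_cLx_t=-\gamma c$ and
$$(g_tx_t,\ t^{-1}g_t^{-\top}Lx_t)\to(c-c',\ \beta c'-\gamma c).$$
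By Lemma 3.4 and (3), for large $t$ the element $Lx_t$ cannot have one positive and one negative eigenvalue. Hence $Lx_t=t\beta c'-L(c'+h)\in-\mathcal K$. This forces $\beta=0$ and $L(c'+h)\in\mathcal K$ for all $h$.

Since $\mathcal K$ contains no line, $L$ vanishes on $\mathbb V_{1/2}$. So $L=a\otimes c'$, where $(a\otimes b)x=\langle b,x\rangle a$, and $a\in\operatorname{int}\mathcal K$ because $L\bar z\in\operatorname{int}\mathcal K$. For $b\in\mathcal K$,
$$\det(P_w+a\otimes b)=\big(1+\langle b,P_w^{-1}a\rangle\big)\det P_w>0 .$$
Thus $L\in\mathbf W_+$ with $D=a\otimes e$, contradicting Theorem 3.6(c).

*Case $\beta=\gamma$.* Rescale so that $\beta=1$. Let $J=\operatorname{Diag}(1,-1,\dots,-1)$ and $A=L-J$. Then $Ac=A^\top c=0$.

Take $q\in c^\perp\setminus\mathbb Rc'$ and $z\in\mathrm{SOL}(L,q)$. Since $q\notin\mathcal K$, we have $z\neq0$, so $Lz+q=\sigma Jz$ for some $\sigma\ge0$. Hence $q=(\sigma-1)Jz-Az$, and pairing with $c$ gives $(\sigma-1)\langle c',z\rangle=0$. If $\langle c',z\rangle=0$, then $z\in\mathbb Rc$ and $q\in\mathbb Rc'$, which is excluded. Therefore $q=-Az$ and $\langle c',z\rangle>0$.

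These vectors $q$ span $c^\perp$, so $\ker A=\mathbb Rc$. But the sum of solutions for $q$ and $-q$ lies in $\ker A$ and has positive inner product with $c'$, a contradiction. □

### 3.2. Examples of transformations

Let $\mathbb V=\mathbb V_1\times\dots\times\mathbb V_m$, where the factors, not necessarily simple, have units $e^{(j)}$ and cones $\mathcal K_j$.

1. **Coupled rank-one transformations.** Let $A=(a_{ij})$ be a $\mathbf P_0$-matrix, let $b_j\in\mathcal K_j$, and put $L=\sum a_{ij}\,e^{(i)}\otimes b_j$. By (1), $(P_w+\varepsilon I)^{-1}e=(w^2+\varepsilon e)^{-1}$. Hence
$$\det(L+\varepsilon I+P_w)=\det(\varepsilon I+P_w)\det(I+A\Delta)>0,$$
where $\Delta$ is diagonal with entries $\langle b_j,(w^2+\varepsilon e)^{-1}\rangle\ge0$. So $L\in\mathbf W_+$.

   If some $b_j$ is not interior to $\mathcal K_j$, then $L$ vanishes at a nonzero point of $\mathcal K$. Otherwise, $x\in\mathcal K$ belongs to $\mathrm{SOL}(L,0)$ exactly when $(\langle b_j,x\rangle)_j\in\mathrm{SOL}(A,0)$. By Theorem 3.6(c), $L\in\mathbf Q$ if and only if $A\in\mathbf R_0$ and $b_j\in\operatorname{int}\mathcal K_j$ for all $j$. The case $m=1$ is contained in [9].

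2. **Transformations in $\mathbf H\setminus\mathbf F$.** Let $\mathbb V$ have rank at least two, let $b\neq0$ be a boundary point of $\mathcal K$, and put $L=e\otimes b$. By item 1, $L\in\mathbf W_+\setminus\mathbf R_0$. The conditions $\chi\in\mathcal K$ and $L^\top\chi=\langle e,\chi\rangle b\in-\mathcal K$ force $\chi=0$, so $L\notin\mathbf F$. Also $L\in\mathbf S$. Hence $\mathbf Q$ cannot be weakened to $\mathbf S$ in Theorem 3.6(b), as it can within $\mathbf F$. If $\mathbb V$ is simple, $L$ is not Cartesian $\mathbf P_0$, since it is not monotone.

3. **Block triangular transformations.** Suppose that $L$ is block triangular, and that each diagonal block is Cartesian $\mathbf P_0$ or as in item 1. Since $P_w$ is block diagonal, $L\in\mathbf W_+$ whatever the other blocks are.

## 4. Existence results for $\mathbf P_0$-transformations outside $\mathbf R_0$

We now show that $\mathbf W_+$ cannot be replaced by $\mathbf P_0$ in Theorem 3.6(c) unless $\mathcal K$ is polyhedral. Let $\mathbb A=\mathbb R^3$ be the algebra of the Lorentz cone $\mathcal K_{\mathbb A}$, with unit $\mathbf 1=(1,0,0)$. Put $c_1=\frac12(1,1,0)$, $c_2=\frac12(1,-1,0)$, $f=(0,0,1)$ and
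$$M=\begin{pmatrix}3/2&-1/2&7/2\\1&-2&-1\\-1&1&-2\end{pmatrix},\qquad M_\varepsilon=M+\varepsilon I .$$
Then $Mc_1=c_2$ and $Mf\in-2f+\operatorname{span}\{c_1,c_2\}$.

**Lemma 4.1.** *We have $M\in\mathbf P_0$ and $\mathrm{SOL}(M,0)=\mathbb R_+c_1$. If $0<|\varepsilon|<\frac12$, then $M_\varepsilon\in\mathbf R_0$, with degree $1$ for $\varepsilon>0$ and degree $2$ for $\varepsilon<0$.*

*Proof.* Two elements of $\mathbb A$ operator commute exactly when their vector parts are linearly dependent. For $x=(x_0,x_1,x_2)$ and $Mx$, this reads $x_1^2+x_2^2=x_0(x_1+x_2)$. So a nonzero $x$ commuting with $Mx$ has the form
$$x=x_0(1,\xi),\qquad x_0\ne0,\qquad|\xi|^2=\xi_1+\xi_2 .$$
The vector part $\zeta$ of $M(1,\xi)$ then satisfies $|\zeta|^2=2+5|\xi|^2-6\xi_1+2\xi_2=2-\xi_1+7\xi_2$. Therefore
$$M(1,\xi)=\big(\tfrac12(1+|\zeta|^2),\ \zeta\big)\in\mathcal K_{\mathbb A}.\tag{6}$$
The element $(1,\xi)$ has a positive eigenvalue. Using a common Jordan frame, we see from (6) that $x\circ M_\varepsilon x$ has a positive eigenvalue for every $\varepsilon>0$. Hence $M\in\mathbf P_0$.

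Let $|\varepsilon|<\frac12$, $\rho\in\{0,1\}$ and $x\in\mathrm{SOL}(M_\varepsilon,\rho\mathbf 1)\setminus\{0\}$. Complementary elements operator commute, so $x$ has the form above, with $x_0>0$. By (6), the first coordinate of $M_\varepsilon x+\rho\mathbf 1$ is positive. So $x$ is a boundary point, and $\xi=(0,1)$ or $\xi=(1,0)$.

In the first case complementarity reads $(2+2\varepsilon)x_0+\rho=0$, which is impossible. In the second it reads $2\varepsilon x_0+\rho=0$. Taking $\rho=0$ proves the assertions on the homogeneous problems.

For $\rho=1$, the solution $0$ has index $1$. Another solution exists only if $\varepsilon=-\delta<0$, and it is $c_1/\delta$. It corresponds to $u=\delta^{-1}c_1-(1+\delta^{-1})c_2$. In the basis $(c_1,c_2,f)$, the derivative of $u\mapsto u^+$ at this point is $\operatorname{Diag}(1,0,\theta)$ with $\theta=1/(2+\delta)$. The derivative of $\Phi_{M_\varepsilon}$ thus sends $c_1$ to $c_2-\delta c_1$ and fixes $c_2$. It sends $f$ to $-\theta f$ modulo $\operatorname{span}\{c_1,c_2\}$. Its determinant is $\delta\theta>0$, so the degree is $2$. □

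**Theorem 4.2.** *The inclusion $\mathbf P_0\cap\mathbf Q\subseteq\mathbf R_0$ holds on a symmetric cone $\mathcal K$ if and only if $\mathcal K$ is polyhedral.*

*Proof.* A polyhedral symmetric cone is an orthant, and there the inclusion is the theorem of [2].

Let $\mathcal K$ be nonpolyhedral. Then some Jordan frame contains elements $c_1,c_2$ with $\mathbb V_{12}\neq\{0\}$, and there is $f\in\mathbb V_{12}$ with $f^2=c_1+c_2$ [10, Chapter IV]. We identify the subalgebra $\operatorname{span}\{c_1,c_2,f\}$ with $\mathbb A$; the inner products agree up to a positive factor.

Let $E$ be the orthogonal projection onto $\mathbb A$. Then $\mathbb A\circ\mathbb A^\perp\subseteq\mathbb A^\perp$, and $E(\mathcal K)\subseteq\mathcal K_{\mathbb A}$ by self-duality. Define
$$T_\varepsilon=M_\varepsilon E+(I-E),\qquad L=T_0 .$$
We show that $L\in(\mathbf P_0\cap\mathbf Q)\setminus\mathbf R_0$. Below we write $x=a+b$ with $a\in\mathbb A$ and $b\in\mathbb A^\perp$.

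*Step 1: $L\in\mathbf P_0$.* Let $\varepsilon>0$ and $y=(L+\varepsilon I)x=M_\varepsilon a+(1+\varepsilon)b$. Expanding, and using $\mathbb A\circ\mathbb A^\perp\subseteq\mathbb A^\perp$, we get
$$E[L_x,L_y]\big|_{\mathbb A}=[L_a,L_{M_\varepsilon a}]\big|_{\mathbb A},\qquad E(x\circ y)=a\circ M_\varepsilon a+(1+\varepsilon)E(b^2).$$
Suppose that $x$ and $y$ operator commute and $x\circ y\in-\mathcal K$. Then $a$ and $M_\varepsilon a$ have the same two properties in $\mathbb A$, so $a=0$ by Lemma 4.1. Now $b^2\in-\mathcal K$, so $b=0$.

*Step 2: homogeneous solutions and degrees.* If $x\in\mathrm{SOL}(T_\varepsilon,0)$, then $a,M_\varepsilon a\in\mathcal K_{\mathbb A}$ and $\langle a,M_\varepsilon a\rangle+\|b\|^2=0$. Hence $\mathrm{SOL}(T_\varepsilon,0)=\mathrm{SOL}(M_\varepsilon,0)$. In particular $L\notin\mathbf R_0$, and $\Phi_L^{-1}(0)=\mathbb R_+\bar u$ with $\bar u=c_1-c_2$.

The map
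$$\Phi_{T_\varepsilon}(u)=u+(M_\varepsilon-I)Eu^+\tag{7}$$
differs from the identity by a map into $\mathbb A$, and it restricts to $\Phi_{M_\varepsilon}$ on $\mathbb A$. The reduction property of the degree [13] gives $\deg T_\varepsilon=\deg M_\varepsilon\neq0$ for $0<|\varepsilon|<\frac12$. So $T_\varepsilon\in\mathbf Q$ for small $\varepsilon$ of *either* sign.

*Step 3: a local homeomorphism.* Define $\Psi(h,\varepsilon)=\Phi_{T_\varepsilon}(\bar u+h)$ for $h\in c_1^\perp$ and $\varepsilon\in\mathbb R$. We claim that $\Psi$ maps a neighborhood of $(0,0)$ homeomorphically onto a neighborhood of $0$.

For $u$ near $\bar u$, let $p_1(u)$ and $p_0(u)$ be the spectral idempotents for the eigenvalues near $1$ and near $0$. They depend smoothly on $u$, and
$$u^+=u\circ p_1(u)+r(u),\qquad r(u)\in\mathbb V(p_0(u)).$$
The map $r$ is Lipschitz near $\bar u$ and vanishes at $\bar u$. The same holds for $u\mapsto EP_{p_0(u)}$, since $p_0(\bar u)=e-c_1-c_2$. Hence the product $Er(u)=\big(EP_{p_0(u)}\big)r(u)$ has Lipschitz constant $O(\delta)$ on the ball of radius $\delta$ about $\bar u$.

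By the divided difference formula [16], the derivative of $u\mapsto u\circ p_1(u)$ at $\bar u$ acts as a scalar on each Peirce space of the frame. The scalars on $\mathbb V_{11},\mathbb V_{22},\mathbb V_{12}$ are $1,0,\frac12$. This derivative commutes with $E$; denote its restriction to $\mathbb A$ by $\Theta$. By (7), $\Psi$ is strictly differentiable at $(0,0)$, with derivative
$$(h,\varepsilon)\mapsto h+(M-I)\Theta Eh+\varepsilon c_1 .$$
If this vanishes, then $h\in\mathbb A\cap c_1^\perp$, say $h=\alpha c_2+\beta f$. The $f$-coordinate of the image is $-\beta/2$, so $\beta=0$, and then $\alpha=\varepsilon=0$. The derivative is therefore invertible, and the inverse function theorem for strictly differentiable maps proves the claim.

*Step 4: $L\in\mathbf Q$.* Suppose $\mathrm{SOL}(L,q)=\emptyset$. By Step 3, the curve
$$(h(\sigma),\varepsilon(\sigma))=\Psi^{-1}(-\sigma q)$$
is defined and continuous on some interval $[0,\sigma_0)$.

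Take nonzero $\varepsilon_k\to0$ with alternating signs. By Step 2 there are $u_k$ with $\Phi_{T_{\varepsilon_k}}(u_k)=-q$. A bounded subsequence would yield a solution for $L$, so $\|u_k\|\to\infty$. Every cluster point of $u_k/\|u_k\|$ is a zero of $\Phi_L$, and therefore $u_k/\|u_k\|\to\bar u/\|\bar u\|$.

For large $k$ put $\sigma_k=\|c_1\|^2/\langle u_k,c_1\rangle>0$ and $h_k=\sigma_ku_k-\bar u\in c_1^\perp$. Then $\sigma_k\to0$, $h_k\to0$ and $\Psi(h_k,\varepsilon_k)=-\sigma_kq$. Thus $\varepsilon(\sigma_k)=\varepsilon_k$ for large $k$.

The function $\varepsilon(\cdot)$ takes both signs on $(0,\sigma_0)$, so it vanishes at some $\sigma>0$. Then $\Phi_L\big((\bar u+h(\sigma))/\sigma\big)=-q$, a contradiction. □
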